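# The Price of Truncation: Sharp Error Limits for Embedded Lattice Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressors such as ZFP produce a stream that can be cut short, and each cut decodes to a point of a coarser lattice. A single high-dimensional lattice can bring the mean squared error arbitrarily close to Shannon's bound. We show that two levels of one such stream cannot both do so, whatever the dimension, lattices, digits and encoder. We assume that the input is uniform modulo the coarsest lattice, that the digits are nonredundant, and that the decoder returns a lattice point plus a fixed offset. Suppose the refinement carries $\log_2 b$ bits per value, and let $g_0,g_1\ge1$ be the ratios of the fine and coarse errors to Shannon's bound. For $b\ge17/8$, the asymptotically attainable pairs are exactly those with
$$\sqrt{g_0-1}+\sqrt{b^2g_1-1}\ \ge\ b .$$
For $1<b<17/8$ these pairs remain attainable, and the converse holds with a correction term, which is below $0.3\%$ at $b=2$. With $m$ refinements and $b\ge4$, some level has ratio at least $b^2/(b^2-1)-O(m^{-1/4})$, and the limit is sharp for integer $b$. For translation-invariant encoders, we also give a lower bound on the relative entropy between the truncation error and any Gaussian law.

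## 1. Introduction

Scientific data sets are often compressed once and then read at several accuracies. An *embedded* code makes this cheap, since a less accurate copy is obtained by discarding the end of the stream. ZFP [12] is a widely used example. It writes integer transform coefficients in base $-2$ and discards the trailing bit planes.

Users want the resulting error to be small, centered, and close to Gaussian white noise. Diffenderfer et al. [2] bounded its size. Fox and Lindstrom [6] computed its distribution, assuming that the trailing bits are uniformly random. They showed that the truncation error is biased, and that a constant offset removes this bias and lowers the error.

After their correction, the error in the transform domain is uniform on a cube. Its mean square is then $\pi e/6\approx1.42$ times Shannon's bound. Further progress requires changing the integer lattice, the digits, or the rounding rule. This paper asks how much can be gained by changing all three.

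Two known facts suggest that the whole gap could be closed. High-dimensional lattices approach Shannon's bound, with errors that approach Gaussian white noise [4, 18]. Also, unstructured codes for a Gaussian source can be refined in stages at no cost [3].

Embedded lattice codes have been designed by Mukherjee and Mitra [13], Fuchs [8], and Kaplan and Ordentlich [9]. Patchoo and Fischer [14] observed in simulations that their lattice bit-plane coder loses its gain when truncated. These works study particular constructions. The closest theoretical result known to us is due to Forney [5, Theorem 4], who showed that a capacity-achieving Voronoi constellation has the energy of the whole coarse cell, and not less. A general converse must also cover lattices with unusually many short vectors, and encoders that correlate the digits with the error.

We prove such a converse and match it with a construction. In the model of Section 3, this determines the asymptotic two-stage error region for all refinement rates of at least $\log_2(17/8)\approx1.09$ bits per value. It also shows that the two levels cannot both be optimal at any fixed positive rate.

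The main idea is a cancellation. A lattice with extra short vectors supplies cheap digits. A theta function inequality shows that its quantization error then loses at least as much entropy as the digits gain, provided that the two scales are sufficiently separated.

Section 2 fixes notation, and Section 3 defines the codes. Section 4 develops the tools for the converse, which is proved in Section 5. Section 6 gives the construction and the exact region. Section 7 treats many stages, Section 8 treats the distribution of the error, and Section 9 lists what remains open.

## 2. Preliminaries: Notation and Known Theorems

Lattices have full rank in $\mathbb R^n$, and logarithms are natural unless marked otherwise.

| Symbol | Description |
|---|---|
| $\lvert L\rvert$, $L^*$ | covolume and dual of the lattice $L$ |
| $s(L)=\lvert L\rvert^{2/n}/(2\pi e)$ | Shannon's bound on the mean squared error per value |
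| $H$, $h$ | discrete and differential entropy |
| $\operatorname{Var}U=\mathbb E\lvert U-\mathbb EU\rvert^2$ | total variance of a random vector |
| $N_M$ | centered Gaussian density with covariance $M$ |
| $\int$ | mean of a periodic function over a period |
| $y_+$ | $\max(y,0)$ |

A scalar $t$ in place of $M$ stands for $tI$. Define the periodic Gaussian and its logarithmic peak by
$$f^L_M(x)=|L|\sum_{\lambda\in L}N_M(x+\lambda)=\sum_{w\in L^*}e^{-2\pi^2w^{\mathsf T}Mw}e^{2\pi i w\cdot x},\qquad \varphi_L(M)=\log f_M^L(0).$$
The second expression for $f_M^L$ is Poisson summation. The function $f^L_M$ is positive, has mean $1$, and is largest at $0$. The quantity $e^{\varphi_L(t)}-1$ is the flatness factor of [11]. For a parameter $\alpha\in(0,\frac12]$, put
$$R_L(t)=-\frac1\alpha\log\int (f_t^L)^\alpha .$$

Both $\varphi_L(t)$ and $R_L(t)$ are nonnegative and nonincreasing in $t$. For $R_L$ this follows from Jensen's inequality and $f_{t+u}=f_t*N_u$. Jensen's inequality also gives
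$$\int\log f_t^L\le-R_L(t).\tag{2.1}$$

Voronoi cells are taken with ties broken so that they are fundamental domains. The constructions use two published results.

**Theorem 2.1** (Erez, Litsyn and Zamir [4]). *There are lattices $\Lambda_n\subset\mathbb R^n$ with $s(\Lambda_n)=1$ whose Voronoi cells $V_n$ have the following properties as $n\to\infty$. First, $\sup_{y\in V_n}|y|^2/n\to1$. Second, for each $z<1$, a vector with density $N_z$ lies in $V_n$ with probability tending to $1$.*

**Theorem 2.2** (Talagrand [17]). *If $U$ has relative entropy $\mathcal D$ with respect to $N_t$, then $U$ can be coupled with $G\sim N_t$ so that $\mathbb E|U-G|^2\le2t\mathcal D$.*

## 3. Embedded Lattice Codes: The Algorithm

Fix lattices $L_0\supset L_1\supset\dots\supset L_m$, each of index $b^n$ in its predecessor. The number $b>1$ need not be an integer, and the lattices need not be similar. For each $k<m$, fix a *digit set* $D_k\subset L_k$ containing exactly one point of each coset of $L_{k+1}$ in $L_k$.

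### 3.1. Step 1: Rounding

The encoder maps the input $x\in\mathbb R^n$ to a point $\lambda_0=Q(x)\in L_0$. It may use any measurable rule, including a randomized one or an exhaustive search. We call it *translation invariant* if it is deterministic and $Q(x+\lambda)=Q(x)+\lambda$ for all $\lambda\in L_0$.

### 3.2. Step 2: Expansion

For $k=0,\dots,m-1$, write uniquely
$$\lambda_k=\lambda_{k+1}+X_k,\qquad \lambda_{k+1}\in L_{k+1},\quad X_k\in D_k .$$
The stream is $\lambda_m,X_{m-1},\dots,X_0$. Each digit costs $\log_2b$ bits per value.

### 3.3. Step 3: Truncation

If the last $k$ digits are discarded, the decoder returns $\lambda_k$ plus a fixed offset.

The idealized transform-domain model of ZFP has $L_k=2^k\mathbb Z^n$, $D_k=(-2)^k\{0,1\}^n$, and coordinatewise rounding. In the terminology of [6], precompression rounding changes $Q$, and postcompression rounding changes the offset.

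### 3.4. Defining the Error

Throughout, **$x$ is uniform modulo $L_m$**. This is the vector form of the assumption of random trailing bits. It holds exactly for any input under subtractive dither. We put no bound on $\lambda_m$, so overflow plays no role.

Let $Y_k=x-\lambda_k$, so that $Y_{k+1}=Y_k+X_k$. We assume that $\operatorname{Var}Y_0<\infty$. The best offset is $\mathbb EY_k$, which makes the error unbiased. With $s_k=s(L_k)$, define the *loss* at level $k$ by
$$g_k=\frac{\operatorname{Var}Y_k}{n\,s_k}.$$
For the ZFP model, $g_k=\pi e/6$.

**Lemma 3.1.** *For every encoder, $Y_k$ is uniform modulo $L_k$, $h(Y_k)\ge\log|L_k|$, and $g_k\ge1$. Moreover,*
$$h(Y_0)+H(X_0,\dots,X_{m-1}\mid Y_0)\ge\log|L_m|.\tag{3.1}$$
*If the encoder is translation invariant, then $Y_0,X_0,\dots,X_{m-1}$ are independent and uniform on $Q^{-1}(0),D_0,\dots,D_{m-1}$, respectively.*

*Proof.* We have $Y_k\equiv x$ modulo $L_k$, so $Y_k$ is uniform modulo $L_k$. Its density is therefore at most $1/|L_k|$. Hence
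$$\log|L_k|\le h(Y_k)\le\tfrac n2\log(2\pi e\,g_ks_k),$$
which gives $g_k\ge1$.

Since $Y_m=Y_0+\sum_kX_k$, the joint density of $(Y_0,X_0,\dots,X_{m-1})$ with respect to Lebesgue and counting measure is at most $1/|L_m|$. This proves (3.1).

In the translation-invariant case, $Q^{-1}(0)+D_0+\dots+D_{m-1}$ is a fundamental domain of $L_m$, and each of its points has a unique such decomposition. The vector $Y_m$ lies in this domain, so it is uniform on it. ∎

## 4. Understanding Entropy on a Lattice

### 4.1. Two Entropy Bounds

The Gaussian bound on entropy changes in opposite directions for errors and for digits. Part (ii) below is a standard use of Gibbs' inequality; see Rioul [16] for the scalar case.

**Lemma 4.1.**

(i) *If $Y$ is uniform modulo $L$ and has finite variance, then for all $t>0$,*
$$h(Y)\le\frac{\operatorname{Var}Y}{2t}+\frac n2\log(2\pi t)-R_L(t).$$

(ii) *If $X$ takes finitely many values in $L$, then for all $\mu\in\mathbb R^n$ and positive definite $M$,*
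$$H(X)\le\tfrac12\mathbb E\,(X-\mu)^{\mathsf T}M^{-1}(X-\mu)+\tfrac12\log\det(2\pi M)-\log|L|+\varphi_L(M).$$

*Proof.* (i) Summing over translates of a fundamental domain shows that $N_t/f_t^L$ is a probability density on $\mathbb R^n$. Apply Gibbs' inequality to $Y-\mathbb EY$ with this density, and use (2.1).

(ii) The weights $|L|e^{-\varphi_L(M)}N_M(\lambda-\mu)$, $\lambda\in L$, sum to at most $1$. Apply Gibbs' inequality with these weights. ∎

### 4.2. Comparing the Two Corrections

We use the classical duplication formula for theta functions, which also underlies the inequalities of Regev and Stephens-Davidowitz [15]:
$$f^L_{2M}(x+y)\,f^L_{2M}(x-y)=2^{-n}\sum_{\gamma\in\frac12L/L}f^L_M(x+\gamma)\,f^L_M(y+\gamma).\tag{4.1}$$
To check it, expand the right side in Fourier series. The average over $\gamma$ retains the pairs of frequencies whose sum lies in $2L^*$. These are exactly the pairs $(u+v,u-v)$ with $u,v\in L^*$, and the sum over $u,v$ factors as the left side.

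**Lemma 4.2.** *For every lattice $L$ and every $t>0$,*
$$R_L(t)\ \ge\ \varphi_L(4t)+(1-2\alpha)R_L(2t).$$
*In particular, $R_L(t)\ge\varphi_L(u)$ whenever $u\ge4t$.*

*Proof.* The Fourier series gives $2^{-n}\sum_\gamma f_t(\gamma)=f_{4t}(0)$. Hence $p(\gamma)=2^{-n}f_t(\gamma)/f_{4t}(0)$ is a probability distribution on $\frac12L/L$. With $y=0$, identity (4.1) becomes
$$f_{2t}(x)^2=e^{\varphi_L(4t)}\sum_\gamma p(\gamma)f_t(x+\gamma).$$
Raise this to the power $\alpha$, apply Jensen's inequality to the sum, and average over $x$:
$$\int f_{2t}^{2\alpha}\ge e^{\alpha\varphi_L(4t)}\int f_t^\alpha .$$
Since $\int f_{2t}=1$, Hölder's inequality bounds the left side by $\big(\int f_{2t}^\alpha\big)^{(1-2\alpha)/(1-\alpha)}$. Take logarithms and use $R_L(2t)\ge0$. ∎

The same factor of four in variance appears in the comparison between smoothing and dual decoding by Chung, Dadush, Liu and Peikert [1].

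## 5. Two-Stage Compression Error

In this section $m=1$. Rescale so that $s_0=1$ and $s_1=b^2$, and write $X=X_0$. For random vectors, put
$$\langle U,V\rangle=\tfrac1n\mathbb E\,(U-\mathbb EU)\cdot(V-\mathbb EV),\qquad \|U\|^2=\langle U,U\rangle .$$
Thus $\|Y_0\|^2=g_0$ and $\|Y_1\|^2=b^2g_1$. The vectors $Y_0$, $X$ and $Y_1=Y_0+X$ form a triangle. We first show that its area cannot be small. Let
$$\Gamma=\|Y_0\|^2\|X\|^2-\langle Y_0,X\rangle^2 .$$

**Lemma 5.1.** $\Gamma\ge b^2-(2g_0-b)_+^2$.

*Proof.* Let $w=\min_c\|X-cY_0\|^2=\Gamma/g_0$, and let $c$ attain the minimum. Take $0<t\le b/2$ and $u=b^2/t$, so that $u\ge4t$.

Apply Lemma 4.1(i) to $Y_0$. Apply Lemma 4.1(ii) to $X$ conditionally on $Y_0$, with $M=uI$ and $\mu=\mathbb EX+c(Y_0-\mathbb EY_0)$. By (3.1),
$$\log|L_1|\le\frac n2\Big(\frac{g_0}t+\frac wu+\log(4\pi^2tu)\Big)-\log|L_0|+\varphi_{L_0}(u)-R_{L_0}(t).$$
The last two terms have nonpositive sum by Lemma 4.2. Since $|L_0||L_1|=(2\pi eb)^n$ and $tu=b^2$, it follows that
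$$\frac{g_0}t+\frac{wt}{b^2}\ge2 .$$
If $g_0\le b/2$, take $t=g_0$ to obtain $\Gamma\ge b^2$. Otherwise take $t=b/2$ to obtain $\Gamma\ge4g_0(b-g_0)=b^2-(2g_0-b)^2$. ∎

Next we use the number of digits to bound an altitude of the triangle. Put $\eta=b-\sqrt{b^2-1}$, so that $\eta+1/\eta=2b$.

**Theorem 5.2.** *In every dimension and for every $b>1$, every two-stage code of Section 3 satisfies*
$$\Big(\sqrt{g_0-1}+\sqrt{b^2g_1-1}\Big)^2+(2g_0-b)_+^2\ \ge\ b^2.\tag{5.1}$$
*In particular, $\max(g_0,g_1)\ge1+c(b)$ for some $c(b)>0$ depending only on $b$.*

*Proof.* If $g_0-1\ge\eta^2$ or $b^2g_1-1\ge b^2$, then (5.1) follows from $g_0,g_1\ge1$. Assume that neither holds.

Choose $c$ so that $Z=Y_0+cX$ is orthogonal to $X$, and put $\theta=\|Z\|^2$. By (3.1) and $H(X)\le n\log b$,
$$\tfrac n2\log(2\pi e\theta)\ge h(Z)\ge h(Y_0\mid X)\ge\log|L_1|-H(X)\ge\log|L_0|.$$
Hence $\theta\ge1$.

The decompositions $Y_0=Z-cX$ and $Y_1=Z+(1-c)X$ are orthogonal. Therefore $\theta\le\min(g_0,b^2g_1)$, $\Gamma=\theta\|X\|^2$, and
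$$\|X\|\le\|cX\|+\|(1-c)X\|=\sqrt{g_0-\theta}+\sqrt{b^2g_1-\theta}.$$
It follows that
$$\sqrt\Gamma\le F(\theta),\qquad\text{where}\quad F(\tau)=\sqrt{\tau(g_0-\tau)}+\sqrt{\tau(b^2g_1-\tau)}.$$

The derivative of $\sqrt{\tau(A-\tau)}$ is $\frac12(y-1/y)$, where $y=\sqrt{A/\tau-1}$. For $1<\tau<\theta$, we have $y\le\eta$ in the first term of $F$ and $y\le b$ in the second. Thus
$$F'(\tau)\le-\sqrt{b^2-1}+\frac{b^2-1}{2b}<0 .$$
So $\Gamma\le F(1)^2$, and Lemma 5.1 gives (5.1).

At $g_0=g_1=1$, the left side of (5.1) equals $b^2-1+(2-b)_+^2<b^2$. The last claim follows by continuity. ∎

## 6. Attaining the Bound and Correcting the Bias

### 6.1. The Construction

We take a good coarse lattice and refine it by a random linear code, as is standard for nested lattice codes [10]. The encoder searches over the coarse point and the digit jointly.

**Lemma 6.1.** *Let $b>1$ and $\sqrt{1-b^{-2}}\le a\le1$. There is a sequence of two-stage codes with $n\to\infty$ and $[L_0:L_1]^{1/n}\to b$ such that*
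$$\limsup g_0\le1+b^2(1-a)^2,\qquad\limsup g_1\le a^2+b^{-2},$$
*and*
$$\limsup\frac{\operatorname{Var}\big(Y_0+(1-a)X_0\big)}{n\,s_0}\le1.\tag{6.1}$$

*Proof.* Fix $1<z<b^2$ and $0<\varepsilon<\frac14\log z$. Let $L_1=b\Lambda_n$, with $\Lambda_n$ from Theorem 2.1, and let $V$ be the Voronoi cell of $L_1$. Choose primes $p\to\infty$ with $\log p=o(n)$. Put $P=(L_1/p)\cap V$. This set represents the group $(L_1/p)/L_1\cong\mathbb F_p^n$. Let $W$ be uniform on $P$, and let $Z\sim N_z$ be independent of $W$.

*Coupling with the input.* Adding to $W$ an independent uniform point of $V/p$ gives a vector $U$ that is uniform on a fundamental domain of $L_1$. It satisfies $|U|^2\le nb^2(1+o(1))$. Its relative entropy with respect to $N_{b^2}$ is therefore
$$\mathbb E|U|^2/(2b^2)-n/2=o(n).$$
By Theorem 2.2, both $U$ and $W$ are within quadratic Wasserstein distance $o(\sqrt n)$ of $N_{b^2}$.

Let $Z'$ be an independent Gaussian vector of variance $a^2b^2+z-b^2>0$ per coordinate. Then $aW+Z$ and $U+Z'$ are both within $o(\sqrt n)$ of $N_{a^2b^2+z}$, and $U+Z'$ is uniform modulo $L_1$. Hence there is a random vector $\Delta$ with $\mathbb E|\Delta|^2=o(n)$ such that $aW+Z-\Delta$ is uniform modulo $L_1$.

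The encoder samples $\Delta$ from its conditional law given that this residue equals $x$. The residue $\xi=x+\Delta$ modulo $L_1$ then has the law of $aW+Z$ modulo $L_1$.

*Counting acceptable digits.* Let $S(\xi)$ be the set of $d\in P$ for which some $y\equiv\xi$ modulo $L_1$ satisfies
$$|y|^2\le n(a^2b^2+z+\varepsilon),\quad |y-d|^2\le n\big((1-a)^2b^2+z+\varepsilon\big),\quad |y-ad|^2\le n(z+\varepsilon).\tag{6.2}$$
To estimate its size, realize $\xi$ as the residue of $y=aW+Z$. We have $|W|^2/n\to b^2$ in probability. With probability tending to $1$, therefore,
$$W\in S(\xi),\qquad Z\in V,\qquad N_z(Z)\le(2\pi ez)^{-n/2}e^{\varepsilon n}.$$
For each value of $W$, the map $Z\mapsto\xi$ is injective on $V$. Summing over the values of $W$ and integrating over $\xi$ gives, for any $K$,
$$\Pr\big(\#S(\xi)\le K\big)\le o(1)+p^{-n}K\,|L_1|\,(2\pi ez)^{-n/2}e^{\varepsilon n}.$$
Thus $p^{-n}\#S(\xi)\ge b^{-n}z^{n/2}e^{-2\varepsilon n}$ with probability tending to $1$.

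*Choosing the fine lattice.* Let $\ell=\lceil n\log b/\log p\rceil$. Choose $v\in\mathbb F_p^n$ and $G\in\mathbb F_p^{n\times\ell}$ uniformly and independently. The $p^\ell\ge b^n$ points $v+Gj$, $j\in\mathbb F_p^\ell$, are uniform and pairwise independent.

When $S(\xi)$ is as large as above, the expected number of these points in $S(\xi)$ is at least $z^{n/2}e^{-2\varepsilon n}\to\infty$. By Chebyshev's inequality and averaging, some fixed pair $(v,G)$ misses $S(\xi)$ with probability $o(1)$.

Let $L_0\subset L_1/p$ be the preimage of an $\ell$-dimensional subspace containing the columns of $G$. Then $[L_0:L_1]^{1/n}\to b$ and $s_0\to1$. Identify $v$ with its representative in $P$, and let $D_0=\big(P\cap(v+L_0)\big)-v$. This is a digit set.

*Encoding.* Choose $d\in S(\xi)\cap(v+L_0)$ and a corresponding $y$. If there is no such $d$, take $d=v$ and the point $y\in V$ congruent to $\xi$. Output
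$$\lambda_1=x+\Delta-y,\qquad X_0=d-v.$$
Up to constant vectors, the three errors $Y_1$, $Y_0$ and $Y_0+(1-a)X_0$ are $y-\Delta$, $y-d-\Delta$ and $y-ad-\Delta$. On the failure event, $|y|^2+|d|^2=O(n)$. Hence the three variances satisfy the bounds in (6.2), up to $o(n)$. Let $z\downarrow1$ and take a diagonal sequence. ∎

### 6.2. The Exact Region

Call $(u_0,u_1)$ *attainable at ratio $b$* if some sequence of two-stage codes, in any dimensions, has $[L_0:L_1]^{1/n}\to b$ and $\limsup g_i\le u_i$ for $i=0,1$.

**Theorem 6.2.** *For $b\ge17/8$, the pair $(u_0,u_1)$ is attainable at ratio $b$ if and only if*
$$u_0\ge1,\qquad u_1\ge1,\qquad\sqrt{u_0-1}+\sqrt{b^2u_1-1}\ge b.\tag{6.3}$$
*For every $b>1$, condition (6.3) is sufficient. For $b=2$, it is necessary once its right side $b$ is replaced by $1.994$.*

*Proof.* For sufficiency, apply Lemma 6.1 with $a=\min\big(1,\sqrt{u_1-b^{-2}}\big)$.

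For necessity, Lemma 3.1 gives $u_0,u_1\ge1$. The left side of (5.1) is continuous and increasing in both losses, so (5.1) holds for $(u_0,u_1)$.

If $u_0\ge1+\eta^2$, then (6.3) follows from $u_1\ge1$. Otherwise $u_0<1+\eta^2=2b\eta$, and (5.1) gives
$$\sqrt{u_0-1}+\sqrt{b^2u_1-1}\ge b\sqrt{1-(4\eta-1)_+^2}\qquad(b\ge2).$$
We have $\eta\le\frac14$ exactly when $b\ge17/8$. At $b=2$, the right side exceeds $1.994$. ∎

The following values come from (5.1) and (6.3).

| Objective | $b\ge17/8$ | $b=2$ |
|---|---|---|
| least $u_1$ when $u_0=1$ | $1+b^{-2}$ | $5/4$ |
| least $u_0$ when $u_1=1$ | $1+\big(b-\sqrt{b^2-1}\big)^2$ | between $1.069$ and $1.072$ |
| least $\max(u_0,u_1)$ | $1+\big(b+\sqrt{2b^2-1}\big)^{-2}$ | between $1.045$ and $1.047$ |

### 6.3. Digit-Dependent Bias

In the optimal codes of Lemma 6.1, the fine-level loss is itself a bias. By (6.1), it disappears asymptotically if the decoder returns $\lambda_1+aX_0$, plus an offset, instead of $\lambda_1+X_0$. With $a=\sqrt{1-b^{-2}}$, both levels then meet Shannon's bound.

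This is the familiar Wiener scaling of a refinement stage [5, 10], and it agrees with [3]. The reconstruction points, however, are then no longer those of $L_0$. Theorem 6.2 measures the cost of decoding to lattice points with a constant correction.

## 7. Compression Error over Many Stages

With two stages, the encoder can recover most of the loss $1+b^{-2}$ by correlating the digit with the error. By (3.1), all stages share one entropy budget for such correlations. We show that this advantage vanishes as the number of stages grows.

**Lemma 7.1.** *Let $L'\subset L$ have index $b^n$, and let $t=s(L')$. If $X$ takes values in a digit set for $L/L'$, and $\delta=n\log b-H(X)$, then*
$$\frac{\operatorname{Var}X}{2t}\ge\frac n2-\frac\delta\alpha-R_L(t)-\varphi_L(t/2)+R_{L'}(2t).$$

*Proof.* Put $c=-\mathbb EX$, $F=f_t^{L'}$, and $A=b^{-n}\sum_{\gamma\in L/L'}F(c+\gamma)^\alpha$. Since $|L'|N_t\le F$, Gibbs' inequality gives
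$$\frac n2-\frac{\operatorname{Var}X}{2t}\le\mathbb E\log F(c+X)\le\frac{\delta+\log A}\alpha.\tag{7.1}$$

To bound $A$, start from the identity $N_t(y)N_t(\xi-y)=N_{2t}(\xi)N_{t/2}(y-\xi/2)$. Sum over $y\in c+L$, use $f^L_{t/2}\le e^{\varphi_L(t/2)}$, and then sum over the $L'$-translates of $\xi$. This yields
$$b^{-n}\sum_{\gamma\in L/L'}F(c+\gamma)F(\xi-c-\gamma)\le e^{\varphi_L(t/2)}f_{2t}^{L'}(\xi).$$
The numbers $p_\xi(\gamma)=b^{-n}F(\xi-c-\gamma)/f_t^L(\xi-c)$ sum to $1$ over $\gamma$. By Jensen's inequality,
$$f_t^L(\xi-c)^\alpha\sum_\gamma p_\xi(\gamma)F(c+\gamma)^\alpha\le e^{\alpha\varphi_L(t/2)}f_{2t}^{L'}(\xi)^\alpha .$$

Now average over $\xi$ modulo $L'$. Translating $\xi$ by $\gamma$ shows that the mean of $f_t^L(\xi-c)^\alpha p_\xi(\gamma)$ does not depend on $\gamma$. It therefore equals $b^{-n}e^{-\alpha R_L(t)}$. We obtain
$$\alpha^{-1}\log A\le R_L(t)+\varphi_L(t/2)-R_{L'}(2t).$$
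Substitute this in (7.1). ∎

Variances of dependent digits need not add, so we need a substitute. Say that a finite set $S\subset\mathbb R^n$ *has type $(A,B)$*, where $B\ge0$, if every random vector $X$ on $S$ satisfies
$$\operatorname{Var}X\ge A-B\big(\log\#S-H(X)\big).$$
This inequality is linear in the variance and the entropy, so it also holds in conditional form. The next proof is an entropy version of dependent random choice [7].

**Lemma 7.2.** *Let $S$ and $S'$ have types $(A,B)$ and $(A',B')$, and suppose that $\#(S+S')=\#S\,\#S'$. For every integer $r\ge1$, the set $S+S'$ has type $\big(A+(1-\frac1r)A',\ rB+B'\big)$.*

*Proof.* A random vector on $S+S'$ is uniquely $X+X'$, with $X\in S$ and $X'\in S'$. Its entropy deficit is $\delta_1+\delta_2$, where
$$\delta_1=\log\#S-H(X)\ge0,\qquad\delta_2=\log\#S'-H(X'\mid X)\ge0 .$$
Given $X$, draw independent copies $X'_1,\dots,X'_r$ of $X'$, and let $\bar X'$ be their mean. The law of total variance gives
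$$\operatorname{Var}(X+X')=\operatorname{Var}(X+\bar X')+(1-\tfrac1r)\,\mathbb E\operatorname{Var}(X'\mid X).$$
Here $\mathbb E\operatorname{Var}(X'\mid X)\ge A'-B'\delta_2$. Also,
$$H(X\mid X_1',\dots,X_r')=H(X)+rH(X'\mid X)-H(X_1',\dots,X_r')\ge H(X)-r\delta_2 .$$
Therefore
$$\operatorname{Var}(X+\bar X')\ge\mathbb E\operatorname{Var}(X\mid X_1',\dots,X_r')\ge A-B(\delta_1+r\delta_2).$$
Combining the two bounds proves the claim. ∎

**Theorem 7.3.** *There is an absolute constant $C$ such that every code of Section 3 with $b\ge4$ satisfies*
$$\max_{0\le k\le m}g_k\ \ge\ \frac{b^2}{b^2-1}-Cm^{-1/4}.$$
*For every integer $b\ge4$ and every $m$, some code has $\max_kg_k\le b^2/(b^2-1)$.*

*Proof.* We may assume that $m$ is large and that all $g_k\le2$. Take $r=\lceil m^{1/4}\rceil$ and $\alpha=1/r$.

Put $\Psi_k=R_{L_k}(2s_k)/n$. Lemma 3.1 and Lemma 4.1(i) with $t=s_k$ give
$$0\le\Psi_k\le R_{L_k}(s_k)/n\le(g_k-1)/2\le\tfrac12 .$$
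Since $s_{k+1}\ge16s_k$, monotonicity and Lemma 4.2 give
$$R_{L_k}(s_{k+1})+\varphi_{L_k}(s_{k+1}/2)\le R_{L_k}(4s_k)+\varphi_{L_k}(8s_k)\le(1+2\alpha)\,n\Psi_k .$$
By Lemma 7.1, $D_k$ therefore has type $(ns_{k+1}a_k,\ 2s_{k+1}/\alpha)$, where
$$a_k=1-2\alpha-2(\Psi_k-\Psi_{k+1}).$$

Let $\delta_j=n\log b-H(X_j\mid Y_0,X_0,\dots,X_{j-1})\ge0$. By (3.1),
$$\sum_j\delta_j\le h(Y_0)-\log|L_0|\le\tfrac n2\log g_0\le\tfrac n2 .$$

Fix $k\ge r$, and put $q=(1-1/r)b^{-2}$. Apply Lemma 7.2 repeatedly, each time with the coarsest digit set as $S$. This shows that $D_{k-1}+\dots+D_{k-r}$ has type
$$\Big(ns_k\sum_{i=0}^{r-1}q^ia_{k-1-i},\ \ 3rs_k/\alpha\Big).$$
Condition on $(Y_0,X_0,\dots,X_{k-r-1})$, which determines $Y_{k-r}$. Since $Y_k=Y_{k-r}+X_{k-r}+\dots+X_{k-1}$, we obtain
$$g_k\ge\sum_{i=0}^{r-1}q^ia_{k-1-i}-\frac{3r}{\alpha n}\sum_{j=k-r}^{k-1}\delta_j .$$

Average over $k=r,\dots,m$. The terms in $\Psi$ telescope, and each $\delta_j$ occurs at most $r$ times. Thus
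$$\max_kg_k\ge\frac{1-q^r}{1-q}\Big(1-\frac2r-\frac1{m-r+1}\Big)-\frac{3r^3}{2(m-r+1)}.$$
This proves the lower bound.

For the upper bound, use the hierarchical quantizer of [9] with $L_k=b^k\Lambda_n$. That is, round to the nearest point of $L_0$, and take $D_k$ inside the Voronoi cell of $L_{k+1}$. Variances add by Lemma 3.1. Theorem 2.1 then gives $g_k\le(1+o(1))\sum_{j=0}^kb^{-2j}$. For fixed $m$ and large $n$, this is below $b^2/(b^2-1)$. ∎

## 8. Error Distributions

We return to $m=1$ and consider translation-invariant encoders. Like the ZFP model, these round without regard to the digits that result. By Lemma 3.1, the fine error is independent of the digit, so the correction of Section 6.3 cannot help. We show that such encoders also limit how Gaussian the truncation error can be.

**Lemma 8.1.** *Let $Y$ be uniform modulo $L$, with covariance $K$. Let $M\succeq K$, and let $\kappa_1,\dots,\kappa_n\ge1$ be the eigenvalues of $K^{-1}M$. Then*
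$$\varphi_L(M)\le\tfrac12\sum_ie^{1-\kappa_i}.$$

*Proof.* First let $M$ be any positive definite matrix. Put $F=f^L_M/f^L_M(0)$ and $S=-\nabla\varphi_L(M)$. The Fourier series shows that $F(y)=1-y^{\mathsf T}Sy+O(|y|^4)$.

Cauchy–Schwarz applied to (4.1) gives $F(y)^4\le F(2y)$, an inequality from [15]. Iterating it, we get
$$F(y)\ge\lim_{j\to\infty}F(2^{-j}y)^{4^j}=e^{-y^{\mathsf T}Sy}.$$
Since $\mathbb E\log f_M^L(Y-\mathbb EY)=\int\log f^L_M\le0$, it follows that
$$\varphi_L(M)\le\operatorname{tr}(KS).\tag{8.1}$$
Pairing $\lambda$ with $-\lambda$ in the definition of $f_M^L$ gives $F(y)\ge e^{-y^{\mathsf T}M^{-1}y/2}$. Hence $S\preceq\frac12M^{-1}$.

Now change coordinates so that $K=I$ and $M=\operatorname{diag}(\kappa_i)$. For $u\ge0$, let $M_u=\operatorname{diag}\big(\max(\kappa_i-u,1)\big)$ and $\psi(u)=\varphi_L(M_u)$. Except at finitely many points, $\psi'(u)$ is the sum of the entries $S_{ii}$ at $M_u$ over the indices with $\kappa_i-u>1$. Every other diagonal entry is at most $\frac12$. So (8.1) gives
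$$\psi(u)-\psi'(u)\le\tfrac12\#\{i:\kappa_i-1\le u\}.$$
Multiply by $e^{-u}$ and integrate over $u\ge0$. Since $\psi$ is continuous and eventually constant, the left side integrates to $\psi(0)$. ∎

**Theorem 8.2.** *For a two-stage code with a translation-invariant encoder, let $K_i$ be the covariance of $Y_i$. Let $\kappa_1,\dots,\kappa_n$ be the eigenvalues of $K_0^{-1}K_1$. The relative entropy of $Y_1$ with respect to any Gaussian law is at least*
$$\frac12\sum_i\Big(\frac1{\kappa_i}-e^{1-\kappa_i}\Big).$$

*Proof.* By Lemma 3.1, $h(Y_1)=\log|L_1|$ and $H(X_0)=\log(|L_1|/|L_0|)$, and $X_0$ has covariance $K_1-K_0$. The least relative entropy to a Gaussian law is
$$\tfrac12\log\det(2\pi eK_1)-\log|L_1|.$$
Lemma 4.1(ii) with $M=K_1$ and $\mu=\mathbb EX_0$ gives
$$\log|L_1|\le\tfrac12\log\det(2\pi eK_1)-\tfrac12\sum_i\kappa_i^{-1}+\varphi_{L_0}(K_1).$$
Now apply Lemma 8.1. ∎

For example, if discarding a digit quadruples the error covariance, the bound exceeds $0.1$ nats per value in every dimension. The cube of the ZFP model has $\frac12\log(\pi e/6)\approx0.176$ nats per value.

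**Corollary 8.3.** *Consider a sequence of two-stage codes with translation-invariant encoders and bounded $b$. If $g_1\to1$, then $\operatorname{Var}Y_0/\operatorname{Var}Y_1\to1$. That is, the refinement removes a vanishing fraction of the error.*

*Proof.* By Theorem 8.2, the average of $1/\kappa_i-e^{1-\kappa_i}$ is at most $\log g_1\to0$. This function of $\kappa_i$ vanishes at $1$ and is positive on $(1,\infty)$. Since $(\det K_0)^{1/n}\ge s_0$, the average of $\log\kappa_i$ is at most $\log(b^2g_1)$, which is bounded. Hence the empirical distribution of the $\kappa_i$ converges to the point mass at $1$.

Put $T=I-K_1^{-1/2}K_0K_1^{-1/2}$. Then $0\preceq T\preceq I$ and $\operatorname{tr}T/n\to0$.

Let $\sigma^2=\operatorname{tr}K_1/n$, and let $y_i$ be the eigenvalues of $K_1/\sigma^2$. They average to $1$. Since $(\det K_1)^{1/n}\ge s_1$, the average of $y_i-1-\log y_i$ is at most $\log g_1$. Using $y-1-\log y\ge\frac12(1-y)_+^2$, we get
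$$\frac1n\sum_i|y_i-1|=\frac2n\sum_i(1-y_i)_+\to0 .$$
Therefore
$$1-\frac{\operatorname{tr}K_0}{\operatorname{tr}K_1}=\frac{\operatorname{tr}(K_1T)}{n\sigma^2}\le\frac{\operatorname{tr}T}n+\frac1n\sum_i|y_i-1|\to0 .\qquad∎$$

## 9. Conclusion

A constant offset centers the truncation error of an embedded lattice code, but a further loss remains in every dimension. In the model of Section 3, we determined the asymptotic two-stage tradeoff for $b\ge17/8$ and the many-stage limit for integer $b\ge4$. Both results range over all lattices, digit sets and encoders. A joint search reduces the two-stage loss, and a digit-dependent bias correction can then remove it asymptotically. Without a search, an asymptotically optimal coarse level cannot be usefully refined at any bounded rate.

Two cases remain open. We have not determined the exact two-stage region for $b<17/8$, although the bounds nearly meet at the bit-plane value $b=2$. We have also not determined the many-stage limit over arbitrary lattice chains for $b<4$. Both restrictions enter through the factor four in Lemma 4.2.
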